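# One test function shows that decision tree algorithms are noise tolerant

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Malik, and Tan proved that impurity-based decision tree algorithms boost a weak advantage γ to error ε, even when an adversary corrupts an O(εγ) fraction of the data. We give a short, self-contained proof of their theorem, with the same hypotheses and bounds. The original proof compares the clean and corrupted distributions separately at every leaf. Ours rests on one bounded test function whose clean expectation controls the error of the tree, and whose corrupted expectation is controlled by the purity gain. The guarantee for finite samples with nasty noise then follows from a union bound.

## 1. Introduction

ID3 (Quinlan, 1986), C4.5 (Quinlan, 1993), and CART (Breiman et al., 1984) grow a decision tree by a common rule. A concave *impurity function* scores how mixed the labels at each leaf are, and the algorithm repeatedly makes the split that lowers the total score the most. The rule takes no precautions against corrupted data.

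**Prior work on provable guarantees.** Kearns and Mansour (1996) showed that this rule is a boosting algorithm: if every leaf admits a weakly predictive split, the tree eventually becomes accurate. Blanc, Lange, Malik, and Tan (2022a), henceforth BLMT, showed that this survives adversarial corruption of both features and labels.

Theirs is the only proof of the noisy theorem that we know of. It conditions on a leaf and then compares the clean and corrupted distributions. Since the adversary can concentrate on a few leaves, each leaf needs its own noise rate. The progress made by a split is established in four steps:

1. a bound on the purity gain in terms of a covariance, derived from a formula of Kearns and Mansour (their Lemma 3.2);
2. perturbation bounds for variance and covariance in total variation distance (Lemma 3.3, via Lemmas B.1–B.3);
3. a weak learning guarantee at each corrupted leaf, in terms of its noise rate (Lemma 3.4);
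4. a bound on the average total variation distance between conditional distributions (Lemma B.4).

To pass to finite samples, they invoke a general theorem on adaptive adversaries (Blanc et al., 2022b).

### 1.1 Our contributions

We reprove the main theorem of BLMT without these lemmas. As in their paper, impurity functions are assumed to be strongly concave. Appendix B shows that this assumption cannot simply be dropped.

**Theorem 1.1** (BLMT; see Theorem 3.1 for the formal version). *Suppose the splitting functions satisfy the γ-weak learning assumption for $\mathcal D$. Run an impurity-based algorithm on any distribution within total variation distance $O(\varepsilon\gamma)$ of $\mathcal D$. Once the tree has size $\exp(O(1/\gamma^2\varepsilon^2))$, its error on $\mathcal D$ is at most ε.*

**The idea.** On each leaf, with weak hypothesis $h$, our test function is
$$\pm\,(y-p)\,(h(x)-a).$$
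The two factors are centered under *different* distributions.

- We take $p$ to be the mean label at the leaf under the corrupted distribution. The corrupted expectation then does not depend on $a$, and it is small unless splitting on $h$ makes progress.
- We take $a$ to be the mean of $h$ over the clean examples that the leaf classifies correctly. These examples then cancel in the clean expectation, and the misclassified ones contribute at least $\gamma/2$ on average.

Pieced together over the leaves, this is one function with values in $[-1,1]$. Its two expectations are therefore close by the definition of total variation distance. We never compare two conditional distributions, so steps 2–4 above do not arise.

**Finite samples.** The test function is itself computed by a small tree, and there are few small trees. This replaces the theorem on adaptive adversaries.

**Theorem 1.2** (Nasty noise; see Theorem 4.1 for the formal version). *For a finite class $\mathcal H$ of splitting functions and tree size $t$, the conclusion of Theorem 1.1 holds with high probability for a sample of size $O(t\log(|\mathcal H|+1)/\gamma^2\varepsilon^2)$, even if an adversary inspects the sample and replaces an $O(\varepsilon\gamma)$ fraction of it.*

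The sample size in Appendix D of BLMT is $\tilde O(t^4|\mathcal H|/\gamma^4\varepsilon^4)$.

Two ingredients of our proof are borrowed. The closing harmonic sum is due to Kearns and Mansour and is also used by BLMT. The principle that correlation with the residual forces progress is standard, and was applied to CART by Klusowski and Tian (2024). Our contribution is the test function and the way it absorbs the noise. Appendix A gives further credits.

## 2. Preliminaries

**Notation.** Throughout, $\mathcal D$ is the clean distribution of examples $(x,y)\in\mathcal X\times\{0,1\}$, and $\widehat{\mathcal D}$ is the distribution on which the algorithm is run. We write $\operatorname{error}_{\mathcal D}[T]=\Pr_{\mathcal D}[T(x)\ne y]$. All functions are measurable, and we often omit the argument $x$ inside expectations.

**Decision tree hypotheses.** Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. An *$\mathcal H$-tree* is a binary decision tree whose internal nodes query members of $\mathcal H$. Its *size* is its number of leaves. For a leaf $\ell$ of positive $\mathcal D$-mass, $\mathcal D_\ell$ is $\mathcal D$ conditioned on reaching $\ell$.

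Let $p_T(x)$ be the mean label under $\widehat{\mathcal D}$ at the leaf that $x$ reaches. On leaves of $\widehat{\mathcal D}$-mass zero, set $p_T=1/2$. The prediction $T(x)$ is $p_T(x)$ rounded to $\{0,1\}$, with ties broken arbitrarily.

A split never increases $\operatorname{error}_{\widehat{\mathcal D}}$: the children could keep their parent's label, and majority labels do at least as well.

### 2.1 Impurity-based algorithms

**Definition 2.1** (Impurity function). An *impurity function* is a concave $\mathcal G:[0,1]\to[0,1]$ with $\mathcal G(q)=\mathcal G(1-q)$, $\mathcal G(0)=0$, and $\mathcal G(1/2)=1$. For $\kappa>0$, it is *κ-strongly concave* if $\mathcal G(q)+\frac{\kappa}{2}q^2$ is concave.

This holds whenever $\mathcal G''\le-\kappa$ on $(0,1)$, which is the assumption of BLMT (their Section 2.1 and Remark C.1). The Gini impurity $4q(1-q)$ has $\kappa=8$, binary entropy has $\kappa=4/\ln 2$, and $2\sqrt{q(1-q)}$ has $\kappa=4$.

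The impurity of a tree is $\mathcal G(T)=\mathbb E_{\widehat{\mathcal D}}[\mathcal G(p_T)]\in[0,1]$. The *gain* of a split is the resulting decrease in $\mathcal G(T)$, and is nonnegative by concavity. A split changes $p_T$ only inside the leaf being split, so gains at distinct leaves add.

> **TopDownDT**$_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(t)$. Let $T_1$ be a single leaf. For $s=1,\dots,t-1$, obtain $T_{s+1}$ from $T_s$ by making a split of maximum gain over all leaves and all $h\in\mathcal H$, with ties broken arbitrarily. Output $T_t$.

### 2.2 The weak learning assumption

**Definition 2.2** (BLMT). For $\gamma\in(0,1]$, the class $\mathcal H$ satisfies the *γ-weak learning assumption* for $\mathcal D$ if, for every leaf $\ell$ of positive $\mathcal D$-mass in any $\mathcal H$-tree, some $h\in\mathcal H$ has
$$|\operatorname{Cov}_{\mathcal D_\ell}[h,y]|\ge\gamma\operatorname{Var}_{\mathcal D_\ell}[y].$$

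Suppose $\mu=\Pr_{\mathcal D_\ell}[y=1]$ lies in $(0,1)$, and let $a_b=\mathbb E_{\mathcal D_\ell}[h\mid y=b]$. The variance is $\mu(1-\mu)$ and the covariance is $\mu a_1-\mu(\mu a_1+(1-\mu)a_0)=\mu(1-\mu)(a_1-a_0)$. So the assumption says that
$$|a_1-a_0|\ge\gamma. \tag{1}$$

### 2.3 Adversarial noise

We use one property of total variation distance. If $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\eta$, then
$$\big|\mathbb E_{\mathcal D}[f]-\mathbb E_{\widehat{\mathcal D}}[f]\big|\le2\eta\qquad\text{for all }f:\mathcal X\times\{0,1\}\to[-1,1]. \tag{2}$$
Taking $f=2\cdot\mathbf 1[T(x)\ne y]-1$ shows that the errors of any tree under the two distributions differ by at most η.

An *η-nasty corruption* of a sample $S$ of size $n$ is any sample obtained by replacing at most $\eta n$ of its labeled points (Bshouty et al., 2002). The replacements may depend on all of $S$.

## 3. Proof of Theorem 1.1: Noise tolerance from one test function

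**Theorem 3.1** (Formal version of Theorem 1.1). *Let $\mathcal G$ be a κ-strongly concave impurity function, let $\mathcal H$ satisfy the γ-weak learning assumption for $\mathcal D$, and let $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\eta$. For every $t\ge2$, the output of* TopDownDT$_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(t)$ *satisfies*
$$\operatorname{error}_{\mathcal D}[T_t]\le\frac{6\eta}{\gamma}+\sqrt{\frac{8}{\kappa\gamma^2\ln t}}.$$
*In particular, the error is at most ε whenever $\eta\le\varepsilon\gamma/12$ and $t\ge\exp(32/(\kappa\gamma^2\varepsilon^2))$.*

We first construct the test function, which will be $(y-p_T)\varphi$.

**Lemma 3.2** (The test function detects error). *Let $\mathcal H$ satisfy the γ-weak learning assumption for $\mathcal D$, and let $T$ be an $\mathcal H$-tree. There are an $\mathcal H$-tree $T'$, obtained by splitting each leaf of $T$ at most once, and a function $\varphi:\mathcal X\to[-1,1]$, constant on each leaf of $T'$, such that*
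$$\mathbb E_{\mathcal D}[(y-p_T)\varphi]\ge\frac\gamma2\operatorname{error}_{\mathcal D}[T].$$

*Proof.* Set $\varphi=0$ on leaves of $\mathcal D$-mass zero. Fix any other leaf $\ell$, and let $p$ be the value of $p_T$ there. By the symmetry $(y,p,\varphi)\mapsto(1-y,1-p,-\varphi)$, we may assume that $\ell$ predicts $0$. Then $p\le1/2$, and the error at $\ell$ is $\mu=\Pr_{\mathcal D_\ell}[y=1]$. It suffices to arrange that $\mathbb E_{\mathcal D_\ell}[(y-p)\varphi]\ge\gamma\mu/2$, and then average over the leaves.

If $\mu\in\{0,1\}$, the constant $\varphi=\mu$ works. Otherwise, split $\ell$ on an $h$ satisfying (1), and on $\ell$ set
$$\varphi=\operatorname{sign}(a_1-a_0)\cdot(h-a_0).$$
Under $\mathcal D_\ell$, this function has mean $0$ given $y=0$, and mean $|a_1-a_0|$ given $y=1$. Hence
$$\mathbb E_{\mathcal D_\ell}[(y-p)\varphi]=\mu\,(1-p)\,|a_1-a_0|\ge\gamma\mu/2.\qquad\blacksquare$$

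*Proof of Theorem 3.1.* Let $g_s=\mathcal G(T_s)-\mathcal G(T_{s+1})$. Since $\sum_{s<t}g_s\le1$ and $\sum_{s<t}1/s\ge\ln t$, some $s<t$ has $s\,g_s\le1/\ln t$. Apply Lemma 3.2 to this $T_s$ to get $T'$ and $\varphi$, and write $p=p_{T_s}$ and $p'=p_{T'}$.

On each leaf of $T_s$, the value $p$ is the $\widehat{\mathcal D}$-average of $p'$. This gives the equality below, and Jensen's inequality for $\mathcal G(q)+\frac\kappa2q^2$ gives the first inequality:
$$\frac\kappa2\,\mathbb E_{\widehat{\mathcal D}}[(p'-p)^2]=\frac\kappa2\,\mathbb E_{\widehat{\mathcal D}}[p'^2-p^2]\le\mathcal G(T_s)-\mathcal G(T')\le s\,g_s\le\frac1{\ln t}. \tag{3}$$
The second inequality is the greedy rule: $T'$ splits at most $s$ leaves of $T_s$, and no such split gains more than $g_s$.

Now we evaluate the test function under both distributions:
$$
\begin{aligned}
\frac\gamma2\operatorname{error}_{\mathcal D}[T_s]
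&\le\mathbb E_{\mathcal D}[(y-p)\varphi] &&\text{(Lemma 3.2)}\\
&\le\mathbb E_{\widehat{\mathcal D}}[(y-p)\varphi]+2\eta &&\text{(by (2))}\\
&=\mathbb E_{\widehat{\mathcal D}}[(p'-p)\varphi]+2\eta &&(\varphi\text{ is constant on leaves of }T')\\
&\le\sqrt{2/(\kappa\ln t)}+2\eta &&(\text{Cauchy–Schwarz, }|\varphi|\le1\text{, and (3)}).
\end{aligned}
$$
Later splits do not increase the error under $\widehat{\mathcal D}$, so (2) gives $\operatorname{error}_{\mathcal D}[T_t]\le\operatorname{error}_{\mathcal D}[T_s]+2\eta$. Since $\gamma\le1$, the theorem follows. $\blacksquare$

## 4. Proof of Theorem 1.2: Finite samples with nasty noise

We now let $\widehat{\mathcal D}$ be the empirical distribution of the corrupted sample.

**Theorem 4.1** (Formal version of Theorem 1.2). *Let $\mathcal G,\mathcal H,\mathcal D$ be as in Theorem 3.1, with $\mathcal H$ finite, and let $\varepsilon,\delta\in(0,1)$. Suppose that $\eta\le\varepsilon\gamma/24$, that $t\ge\exp(32/(\kappa\gamma^2\varepsilon^2))$, and that*
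$$n\ge\frac{288}{\gamma^2\varepsilon^2}\Big(4t\ln(|\mathcal H|+4)+\ln\frac2\delta\Big).$$
*With probability at least $1-\delta$ over $S\sim\mathcal D^n$, the following holds for every η-nasty corruption of $S$. If $\widehat{\mathcal D}$ is its empirical distribution, then* TopDownDT$_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(t)$ *outputs a tree with $\operatorname{error}_{\mathcal D}[T_t]\le\varepsilon$.*

*Proof.* Call $f:\mathcal X\times\{0,1\}\to[-1,1]$ a *tree test* if, for some $\mathcal H$-tree of size at most $2t$, the value $f(x,y)$ depends only on $y$ and the leaf that $x$ reaches.

The proof of Theorem 3.1 used the total variation hypothesis only to apply (2) to three functions: $(y-p)\varphi$, and the $\pm1$ error indicators of $T_s$ and $T_t$. All three are tree tests. So, with $\alpha=\varepsilon\gamma/24$, it suffices to prove (2) for all tree tests, with $\eta+\alpha\le\varepsilon\gamma/12$ in place of η.

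A $\pm1$-valued tree test is specified by listing fewer than $4t$ nodes in preorder. Each entry is either a member of $\mathcal H$ or one of the four sign patterns for a leaf. There are thus at most $(|\mathcal H|+4)^{4t}$ such tests.

By Hoeffding's inequality (1963), the average of $n$ i.i.d. variables in $[-1,1]$ differs from its expectation by more than $2\alpha$ with probability at most $2e^{-2n\alpha^2}$. By a union bound, with probability at least $1-\delta$, every $\pm1$-valued tree test has average over $S$ within $2\alpha$ of its expectation under $\mathcal D$. The same then holds for every tree test, since each is a convex combination of $\pm1$-valued ones on the same tree.

Finally, replacing at most $\eta n$ points moves each average by at most $2\eta$, however the points are chosen. $\blacksquare$

## 5. Conclusion

Weak learning turns the error of a tree into the expectation of one bounded function, and greedy splitting eventually makes that expectation small on the training distribution. This also explains the tolerable noise rate. Error ε produces an expectation of at least $\varepsilon\gamma/2$, and the adversary can move it by at most $2\eta$.

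BLMT ask whether tree ensembles admit similar guarantees. One approach would be to look for an analogous test function for those methods.

## A. Other related work

**Sources of techniques.** Correlation with the residual drives gradient boosting (Friedman, 2001), agnostic boosting (Feldman, 2010), and boosting through multicalibration (Globus-Harris et al., 2023). The last of these also multiplies the residual by a separate hypothesis on each cell of a partition. Inequality (3) is the usual energy increment for a refined partition.

Reading weak learning as the gap (1) amounts to the balanced distributions of Kearns and Mansour, a connection that BLMT also note. Long and Servedio (2005) rebalance weak hypotheses to control their behavior on each class, which is similar in spirit to our shift by $a_0$. The counting in Section 4 is an Occam argument (Blumer et al., 1987).

**Other guarantees for greedy trees.** Without noise, Kearns and Mansour obtain a better dependence on ε for particular impurity functions, including entropy. Blanc et al. (2020) treat monotone targets in the agnostic setting. Soltani Moakhar et al. (2026) study influence-based splitting under product distributions. These results do not address corrupted features.

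## B. Concavity alone is not enough

The weakness of the piecewise linear impurity $\mathcal G(q)=2\min\{q,1-q\}$ is classical (Breiman et al., 1984). We record an example with no noise, which shows that the informal phrase "all impurity functions" in BLMT has to be read together with their curvature assumption.

Let $x$ be uniform on $\{0,1\}^d$, let $y=x_1\wedge x_2$, and let $\mathcal H$ consist of the coordinates. Consider a leaf on which $y$ is not constant. If both $x_1$ and $x_2$ are free, then $h=x_1$ has $a_1-a_0=2/3$. Otherwise $y$ equals a coordinate there, which gives a gap of $1$. So the weak learning assumption holds with $\gamma=2/3$.

Until $x_1$ or $x_2$ is queried, every split produces children whose mean labels lie in $[0,1/2]$. Since $\mathcal G$ is linear on this interval, every gain is zero. Ties can then be broken so as to fill out the complete tree on $x_3,\dots,x_d$, and the error remains $1/4$ for all $t\le2^{d-2}$.
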